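\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[Deviator Detection and the Folk Theorem]{Deviator Detection and the Folk Theorem\\ under Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A threat of punishment sustains cooperation in a repeated game only if it
can be aimed at the right player. Under private monitoring, the evidence
against a deviator is scattered among the other players. If their actions
are their only means of communication, this evidence must travel through a
channel that the deviator can jam.

We determine when the obstacle can be overcome in undiscounted repeated
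games with at least three players, at least two actions per player, and
arbitrary finite signals. The players may receive correlated private keys
before the play, but have no mediator and no message channel during it. We
prove that the folk theorem holds in correlated equilibrium for all payoff
functions if, and only if, the identity of a disobedient player is always
common knowledge in a one-round model derived from the signals. It is enough
to require two levels of mutual knowledge, and one level is not enough. The
condition can be decided in polynomial time from the table of signal
probabilities.
\end{abstract}

\section{Introduction}

Farmers who share an irrigation canal see only the water that passes their
own fields. When one of them draws more than his share, some notice a
shortfall and others notice nothing. To discipline the culprit, they must
pool their observations, although he can tell his own story and obstruct
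theirs. A distributed system faces the same difficulty when reports of a
fault must cross the network in which the faulty process operates.

Berwanger and Ramanujam~\cite{BR17} cast this difficulty as a synthesis
problem. They regard common knowledge of the deviator's identity as the
precondition for a grim trigger, and ask whether pure strategies that attain
it can be constructed from the description of a game. Their motivation is
the folk theorem, according to which every feasible and individually
rational payoff arises in equilibrium. This raises three questions. Under
which monitoring structures does the folk theorem hold? Is common knowledge
the right requirement? Can an algorithm tell?

For undiscounted games, exact answers to the first question are known in
several settings. Lehrer~\cite{Lehrer92} characterised the correlated
equilibrium payoffs for two players, and Hillas and Liu~\cite{HL95} extended
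his result to random signals. With two players, there is no doubt about whom
to blame. Renault and Tomala~\cite{RT04} treated any number of players,
assuming a mediator who collects reports and recommends actions at every
stage. Liu~\cite{Liu17} replaced the mediator by cheap talk during the play.
In both cases, messages travel on channels that the deviator cannot disturb.

Without such channels, there are characterisations for pure strategies under
public signals~\cite{Tomala98}, and for players who observe their neighbours
in a network. There, the decisive property is
$2$-connectivity~\cite{RT98}, or $2$-edge-connectivity if the players share
keys~\cite{Tomala11}. Algorithms for related games on graphs appear
in~\cite{Bouyer18,BT19}. For discounted games, Sugaya~\cite{Sugaya22} proved
a folk theorem in sequential equilibrium under sufficient conditions of
statistical identifiability. To our knowledge, no necessary and sufficient
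condition was known for general private signals and more than two players
who cannot exchange messages.

In this paper, we answer the three questions for undiscounted correlated
equilibrium, with three or more players who have at least two actions each.
Apart from finiteness, we assume nothing about the signals. Correlation means
that the players receive private keys before the first stage. Afterwards,
they only choose actions and observe signals.

We associate with the monitoring structure a one-round epistemic model. Its
worlds describe how a single player may disobey a recommendation and
misreport his signal. Two worlds look alike to a player if they yield the
same statistics within a group that contains him and that no outside message
can enter. Our main result, Theorem~\ref{thm:main}, states that the folk
theorem holds for all payoff functions exactly when disobedience makes the
deviator's identity common knowledge in this model. Chains of length two
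suffice to test the condition, so it reduces to polynomially many linear
programs. We also give a three-player game in which everybody can identify a
disobedient player, and the folk theorem nevertheless fails.

The main work is to show that a condition on one round controls arbitrary
behaviour over time. The deviator may jam different players at different
moments, send them conflicting reports, or provoke just one of them into
punishing. We construct an auditing protocol in which evidence is
\emph{transferable}: whenever one honest player has strong evidence, all of
them have slightly weaker evidence against the same player. Lowering the
standard of proof over time then brings everybody into the punishment.

Several ingredients are borrowed. The one-round deviations are those
of~\cite{RT04}, and checking signals at stages chosen after the fact goes
back to~\cite{Lehrer92}. Secret random codes against a jammer come
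from~\cite{BBT60}, and graded acceptance thresholds are used for
pseudosignatures in~\cite{PW96}. The proofs below do not depend on the
results of these papers or of~\cite{BR17}.

\section{Games}

\paragraph{Game structure.}
There is a finite set $I$ of $n\ge3$ players. Player~$i$ has a finite set
$A^i$ of at least two \emph{actions} and a finite set $B^i$ of
\emph{signals}. We write $A$ and $B$ for the sets of profiles, $a^R$ for the
restriction of a profile to $R\subseteq I$, and $a^{-i}$ for its restriction
to $I\setminus\{i\}$. A \emph{monitoring structure} $q$ assigns a
probability distribution $q(\cdot\mid a)$ on $B$ to each $a\in A$. A
\emph{payoff function} is a map $g:A\to[0,1]^I$.

At each stage $t$, the players choose a profile $a_t$, and signals $b_t$ are
drawn from $q(\cdot\mid a_t)$. Player~$i$ observes only $a^i_t$ and $b^i_t$.

A \emph{kernel} on $R$ is a map $K$ from $A$ to distributions on $B^R$. Its
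marginal on $Q\subseteq R$ is $K_Q$. We compare distributions in the
$\ell_1$-norm and set
$\|K-K'\|=\max_a\|K(\cdot\mid a)-K'(\cdot\mid a)\|_1$. The
\emph{oscillation} $\osc_p(K)$ is the largest distance between
$K(\cdot\mid a)$ and $K(\cdot\mid a')$ over profiles that differ only for
player~$p$. Taking marginals does not increase either quantity.

\paragraph{Equilibria.}
A \emph{correlated profile} $s$ consists of a joint distribution of private
\emph{keys}, drawn before the play, and a strategy $s^i$ for each player.
A strategy chooses a mixed action from the player's key and past
observations. Let $\gamma_T(s)$ be the expected average payoff over the
first $T$ stages. The set $E(g)$ of (uniform correlated) \emph{equilibrium
payoffs} consists of the vectors $u$ for which some $s$ satisfies
\[
\lim_{T}\gamma_T(s)=u
\qquad\text{and}\qquad
\limsup_{T}\,\sup_{r^i}\gamma^i_T(r^i,s^{-i})\le u^i\quad\text{for all }i,
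\]
where $r^i$ ranges over the strategies of player~$i$.

The \emph{minmax} of player~$i$ is $v^i=\min_x\max_{a^i}g^i(a^i,x)$, with
$x$ ranging over distributions on $A^{-i}$. Let $F(g)$ be the set of vectors
$u\ge v$ in the convex hull of $g(A)$. Each player can secure his minmax, so
$E(g)\subseteq F(g)$. We say that $q$ has the \emph{folk property} if
$E(g)=F(g)$ for every $g$. The following reduction to finite horizons is
standard.

\begin{lemma}\label{lem:finite}
Suppose that for every $\varepsilon>0$ there are $T$ and $s$ with
$|\gamma^i_T(s)-u^i|\le\varepsilon$ and
$\gamma^i_T(r^i,s^{-i})\le u^i+\varepsilon$ for all $i$ and $r^i$. Then
$u\in E(g)$. In particular, $E(g)$ is closed.
\end{lemma}

\begin{proof}
Let $s_m$ and $T_m$ correspond to $\varepsilon=1/m$. For $m=1,2,\dots$ in
turn, play one or more copies of $s_m$, until the elapsed time exceeds
$mT_{m+1}$. Use independent keys for all copies. Then both bounds hold
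within each copy, and the unfinished copy at any horizon takes up a vanishing
fraction of the time.
\end{proof}

\section{Deviator detection}

Imagine a single round in which each player is recommended an action and is
then asked to report his signal. A \emph{deviation} $\delta$ with
\emph{author}~$i$ consists of two random rules. When recommended $a$,
player~$i$ plays $c$ with probability $\alpha(c\mid a)$. After observing
$b$, he reports $b'$ with probability $\rho(b'\mid a,c,b)$. We identify
$\delta$ with the array
\[
\delta(c,b'\mid a,b)=\alpha(c\mid a)\,\rho(b'\mid a,c,b).
\]
These are the nonnegative arrays for which $\sum_{b'}\delta(c,b'\mid a,b)$
is a distribution in $c$ that does not depend on $b$. They form a polytope
$D^i$. We regard the polytopes of different players as disjoint. If the
others comply, the reports follow the kernel
\[
q^\delta(b',b^{-i}\mid a)=\sum_{c,b}\delta(c,b'\mid a^i,b)\,
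q(b,b^{-i}\mid c,a^{-i}),
\]
which is linear in $\delta$. A deviation is \emph{obedient} if
$\alpha(a\mid a)=1$ for all $a$. It is \emph{faithful} if, in addition, the
report is always true.

A nonempty set $R\subseteq I$ is \emph{closed} for $\delta$ if
$q^\delta_R(\cdot\mid a)$ depends only on $a^R$. Intuitively, no outsider can
then send a message into~$R$. Sets closed for $q$ are defined likewise. The
set $I$ is always closed, and a nonempty intersection of sets closed for
$\delta$ is closed for $\delta$.

We write $\delta\sim^k\delta'$ if player~$k$ is the author of neither
deviation and
\[
q^\delta_R=q^{\delta'}_R\quad\text{for some set }R\ni k
\text{ that is closed for both.}
\]
We call $R$ a \emph{witness}, and write $\delta\sim\delta'$ if
$\delta\sim^k\delta'$ for some~$k$. As usual in epistemic
logic~\cite{FHMV95}, the author of $\delta$ is \emph{known to order $m$} if
every deviation reachable from $\delta$ in at most $m$ steps of $\sim$ has
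the same author. He is \emph{common knowledge} if this holds for all~$m$. We
say that $q$ \emph{identifies the deviator to order $m$} if the author of
every disobedient deviation is known to order~$m$. A player who merely lies
need not be identified.

\subsection{Two levels of knowledge suffice}

\begin{lemma}\label{lem:closed}
If $q$ identifies the deviator to order one, then $I$ is the only set closed
for $q$. Moreover, every set closed for an obedient deviation contains its
author.
\end{lemma}

\begin{proof}
Suppose that $R\neq I$ is closed for $q$. Take $k\in R$, $i\notin R$, and a
third player~$j$. Every $\delta\in D^i$ has $q^\delta_R=q_R$. Hence a
disobedient deviation of $i$ is $\sim^k$-related to the faithful deviation
of $j$, a contradiction. For the second claim, note that $q^\delta_R=q_R$
whenever $\delta$ is obedient and its author is outside~$R$.
\end{proof}

Let $X$ be the set of deviations whose author is not known to order two.

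\begin{lemma}\label{lem:collapse}
The set $X$ is compact. Whether it contains a disobedient deviation can be
decided in polynomial time from the table of $q$, given with rational
entries. If it contains none, then $\delta\sim\delta'\in X$ implies
$\delta\in X$, and the author of every disobedient deviation is common
knowledge.
\end{lemma}

\begin{proof}
A deviation $\delta_2\in D^i$ lies in $X$ exactly when there is a chain
$\delta_0\sim\delta_1\sim\delta_2$ with $\delta_1\in D^i$ and
$\delta_0\in D^j$ for some $j\ne i$. Here we allow $\delta_1=\delta_2$. For
fixed $i,j$ and witnesses $R_1\not\subseteq\{i,j\}$ and
$R_2\not\subseteq\{i\}$, these chains form a polytope. So $X$ is a finite
union of projections of polytopes. To test for disobedience, maximise
$\sum_a(1-\alpha_2(a\mid a))$ over each polytope, where $\alpha_2$ is the
action rule of $\delta_2$. There are at most $n^24^n\le n^2|A|^2$ such linear
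programs, each of polynomial size.

Now assume that all of $X$ is obedient, and let $\delta_3\sim\delta_2\in X$
with witness~$R_3$. If the two authors differ, then $\delta_3\in X$.
Otherwise, take a chain as above. The deviations
$\delta_0,\delta_1,\delta_2$ lie in $X$, so they are obedient. By
Lemma~\ref{lem:closed}, all three witnesses contain~$i$.

The set $R_1\cap R_2$ is closed for $\delta_1$, and the kernels of
$\delta_0,\delta_1,\delta_2$ agree on it. So it is closed for $\delta_2$.
Therefore $R=R_1\cap R_2\cap R_3$ is closed for $\delta_2$. All four kernels
agree on $R$, so it is closed for all four deviations.
Lemma~\ref{lem:closed}, applied to $\delta_0$, gives $j\in R$. Thus
$\delta_3\sim^j\delta_1\sim\delta_0$, and $\delta_3\in X$.

It follows that a chain starting at a disobedient deviation never enters
$X$, and hence never changes author.
\end{proof}

\subsection{Impossibility without common knowledge}

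\begin{theorem}\label{thm:necessity}
If $q$ does not identify the deviator to order two, then it does not have
the folk property.
\end{theorem}

\begin{proof}
Given a correlated profile $s$ and a deviation $\delta$, let $s[\delta]$ be
the following behaviour. The author runs his strategy on a fictitious
history. He treats its \emph{intended} action as a recommendation, applies
$\delta$, and records the intended action and the report in the fictitious
history. The others follow $s$. For them, intended actions and reports are
just their actions and signals.

Suppose that $R$ witnesses $\delta\sim\delta'$. Given the past and the
intended profile $a_t$, the reports of $R$ have the same law under
$s[\delta]$ and $s[\delta']$, and this law depends only on $a_t^R$. By
induction on $t$,
\begin{equation}\label{eq:sim}
\text{the intended actions of $R$ have the same law under $s[\delta]$ and
$s[\delta']$.}
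\end{equation}

Take a shortest chain $\delta_0\sim\dots\sim\delta_h$ whose ends have
different authors and in which $\delta_h$ is disobedient. Then $h\in\{1,2\}$,
the deviations $\delta_1,\dots,\delta_h$ have a common author~$i$, and
$\delta_0$ has an author $j\ne i$. If $h=2$, then $\delta_1$ is obedient.
Choose $a_*\in A$ such that $\delta_h$ disobeys the recommendation $a_*^i$
with probability $\beta>0$. Let $R$ witness the last step. If $i\notin R$,
modify $\delta_h$ so that it treats every recommendation as $a^i_*$. Since
$R$ is closed, this does not change $q_R^{\delta_h}$.

Define payoffs in $\{0,1\}$ as follows:
\begin{itemize}
\item $g^i(a)=0$ exactly when $a=a_*$, or $a^p\ne a^p_*$ for all $p\ne i$;
\item for $p\ne i$, $g^p(a)=0$ exactly when $a^{-p}=a_*^{-p}$.
\end{itemize}
All minmax values are $0$, and $g(a_*)=0$. So $0\in F(g)$. Suppose that $s$
is an equilibrium with payoff~$0$. Say that an event happens \emph{nearly
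always} if its expected frequency over the first $T$ stages tends to one.

Under $s[\delta_0]$, the payoff of $j$ tends to zero, so all other players
follow $a_*$ nearly always. Let $\delta_0\sim^k\delta_1$.
By~\eqref{eq:sim}, player~$k$ follows $a_*$ nearly always under
$s[\delta_1]$ as well. There the payoff of $i$ tends to zero, so the whole
profile is $a_*$ nearly always. Repeating the argument if $h=2$, we find that
$a_*$ is played nearly always under $s[\delta_h]$.

Under $s[\delta_{h-1}]$, player~$i$ plays what he intends, and this is
$a_*^i$ nearly always. If $i\in R$, then by~\eqref{eq:sim} he also intends
$a_*^i$ nearly always under $s[\delta_h]$. If $i\notin R$, he acts as though
he did. In both cases, he departs from $a^i_*$ with limiting frequency
$\beta$, a contradiction.
\end{proof}

The failure is not confined to the boundary of $F(g)$. As $E(g)$ is closed,
it also misses the strictly positive feasible payoffs near~$0$. Moreover, the
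punishments in this game are pure, so the same game rules out a folk theorem
in Nash equilibrium.

\section{Punishment without communication}

We begin with an example which shows that the second level of knowledge
matters. Let $A^1=\{1,2,3\}$ and $A^2=A^3=\{0,1\}$. Draw $\kappa$ uniformly
from $\mathbb Z_7$, and give the players the signals
\[
b^1=(a^2,\ \kappa+a^1a^3),\qquad
b^2=(\mathbf 1_{a^1=1},\ \kappa),\qquad
b^3=(a^1,a^2,a^3).
\]
Let $\delta_0$ and $\delta_1$ be the obedient deviations of players~$2$ and
$1$, respectively, that replace the second component of the signal by fresh
uniform noise. Let $\delta_2$ report like $\delta_1$, but exchange the
actions $2$ and~$3$. Then $\delta_0\sim^3\delta_1$ with witness $I$, and
$\delta_1\sim^2\delta_2$ with witness $\{1,2\}$. By
Theorem~\ref{thm:necessity}, the folk property fails.

Yet the deviator is identified to order one. To see this, consider two
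$\sim^k$-related deviations with different authors. If $k=3$, both are
obedient, since player~$3$ sees all actions. Otherwise, the authors are $3$
and some $i\in\{1,2\}$. Under the deviation of~$3$, the signal of $k$ depends
on $a^i$, so the witness contains $\{1,2\}$.

Write $c^p$ for the action that $p$ actually plays, and let $z$ be the second
component reported by~$1$ minus that reported by~$2$. Under the deviation
of~$3$, we have $z=a^1c^3\in\{0,a^1\}$. Under that of~$i$, we have
$z=c^1a^3+y$, where $y$ is the error introduced by his report. The law of
$(c^1,y)$ does not depend on $a^3$, because the law of $i$'s signal does not.
Hence $\{y,y+c^1\}\subseteq\{0,a^1\}$ almost surely. In $\mathbb Z_7$, this
forces $y=0$ and $c^1=a^1$. Comparing the two laws of $z$ gives $c^3=a^3$.
Finally, if $i=2$, the signal of player~$1$ shows that $c^2=a^2$. So both
deviations are obedient.

Our main result is that chains of this kind are the only further obstacle.

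\begin{theorem}\label{thm:main}
Let $q$ be a finite monitoring structure with at least three players and at
least two actions per player. The following are equivalent.
\begin{enumerate}[(i)]
\item For every payoff function, every feasible payoff that gives each player
at least his minmax is a uniform correlated equilibrium payoff.
\item The author of every disobedient deviation is common knowledge.
\item The structure $q$ identifies the deviator to order two.
\end{enumerate}
For rational $q$, given by its table, these conditions are decidable in
polynomial time.
\end{theorem}

In two familiar cases, the criterion simplifies. The first includes all
deterministic signals, as considered in~\cite{BR17}. For undirected networks,
the second amounts to $2$-edge-connectivity, the condition that Tomala
found for fault reporting with shared keys~\cite{Tomala11}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
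\begin{enumerate}[(a)]
\item If the signals are independent given the action profile, then $q$ has
the folk property if, and only if, it identifies the deviator to order one.
\item Suppose that each player observes exactly the actions of his
predecessors in a directed graph. Then $q$ has the folk property if, and only
if, every nonempty proper set $R$ of players is entered by at least
$\min(2,|R|)$ edges.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Assume order one, and let $R$ witness $\delta_0\sim\delta_1$, with
authors $j\ne i$. Both deviations are obedient. Under $\delta_1$, the reports
are independent, and all except that of~$i$ have their true law. By
comparison with $\delta_0$, so does that of $i$, if $i\in R$. Hence
$q^{\delta_1}_R=q_R$, and $R=I$ by Lemma~\ref{lem:closed}. Any
$\delta_2\in D^i$ with $\delta_2\sim^k\delta_1$ is therefore also
$\sim^k$-related to the faithful deviation of a third player. So $\delta_2$
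is obedient.

(b) A proper set that no edge enters is closed for $q$, which
Lemma~\ref{lem:closed} forbids. Suppose that $i\to j$ is the only edge
entering $R$, and $|R|\ge2$. Then the other members of $R$ cannot distinguish
$i$ always playing a fixed action from $j$ always reporting that action.

Conversely, assume the graph condition, and let $R$ witness
$\delta\sim^k\delta'$ with authors $i\ne j$. An edge entering $R$ must be
incident to $i$, since $R$ is closed for $\delta$, and likewise to~$j$. So at
most one edge enters $R$, and if one does, then $R$ contains $k$ and one of
$i,j$. The condition forces $R=I$. Two edges enter $I\setminus\{i\}$, so some
player other than $j$ observes~$i$. His report shows that $\delta$ is
obedient. By symmetry, so is $\delta'$, and (a) applies.
\end{proof}

By Lemma~\ref{lem:collapse} and Theorem~\ref{thm:necessity}, it remains to
prove that (iii) implies (i). We assume (iii) from now on. The proof rests on
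a protocol that is independent of the payoffs.

\subsection{Audits}

An \emph{audit} has a target profile $a_*$ and a parameter $\eta\in(0,1)$.
Let $\mu^p$ play $a_*^p$ with probability $1-\eta$ and a uniform action
otherwise, and let $\mu$ be the product of these distributions. Each player
$p$ holds a \emph{header} $h^p$ from a finite set~$H$. The audit has $M$
\emph{phases}. After phase~$m$, a \emph{sample} $S_m$ of $N_m$ of its stages
becomes known. For now, headers and samples are fixed arbitrarily.

Identify each $B^p$ with a cyclic group. The possible \emph{messages} of $p$
in phase~$m$ form the set
\[
W^p_m=H\times(B^p)^{N_1+\dots+N_{m-1}},
\]
and we put $W_m=\prod_pW_m^p$. For each stage $t$ of phase $m$, the following
are drawn independently before the play:
\begin{itemize}
\item a \emph{judge} $J_t$, equal to each player with probability $\eta/n$
and to nobody otherwise;
\item for each $p$, a \emph{codebook} $\varphi^p_t:W^p_m\to A^p$ with
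independent entries of law $\mu^p$;
\item for each $p$, a uniform \emph{pad} $\kappa^p_t\in B^p$.
\end{itemize}
Player~$p$ is told his pad, the entries of his codebook for messages with
header $h^p$, and whether he is the judge. The judge is told all pads and all
complete codebooks of the stage.

The \emph{true message} of $p$ in phase $m$ consists of his header and his
encrypted signals from the earlier samples:
\[
\bar w^p_m=\bigl(h^p,\ (b^p_t+\kappa^p_t)_{t\in S_1\cup\dots\cup S_{m-1}}\bigr).
\]
At each stage $t$ of the phase, the protocol tells him to play
$\varphi^p_t(\bar w^p_m)$. After the audit, each player may \emph{accuse}
other players at \emph{levels} $0,\dots,L$, and may output a header.

\begin{theorem}\label{thm:audit}
Assume that $q$ identifies the deviator to order two. For all $\eta$ and $L$,
there is an $M$ with the following property. For every $\varepsilon>0$ and
$H$, there are sample sizes $N_1,\dots,N_M$ and rules for accusation and
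output such that, whenever all players except one player~$i$ follow the
protocol, the following hold with probability at least $1-\varepsilon$ for
all $k,k'\ne i$.
\begin{enumerate}[(a)]
\item Player $k$ accuses nobody other than $i$.
\item If $k'$ accuses $i$ at level $\ell+1$, then $k$ accuses $i$ at
level~$\ell$.
\item If $k$ does not accuse $i$ at level $L$, then $k$ outputs the correct
header of another player. Moreover, the fraction of $S_m$ at which $i$
departs from $a_*^i$, averaged over $m$, is at most $4\eta$.
\end{enumerate}
This holds for every strategy of $i$, even if he knows all headers and
samples in advance. The sample sizes are at most $1+\log|H|$ times a constant
that depends only on $q,\eta,L,\varepsilon$.
\end{theorem}

\paragraph{Decoding.}
Fix a tolerance $e>0$, to be chosen below. Player~$k$ works backwards through
the phases. He maintains a set $R_m$ of players whose reports he uses, and a
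guess $\hat w^p_m$ at each message. He starts with $R_M=\{k\}$ and arbitrary
guesses $\hat w^p_{M+1}\in W^p_{M+1}$. For himself, he always uses the true
message.

Consider the stages $t\in S_m$ with $J_t=k$. For $p\in R_m$, subtracting
$\kappa^p_t$ from the entry for $t$ in $\hat w^p_{m+1}$ yields a
\emph{report} of~$p$. For $w\in W_m$, let $K^w(\cdot\mid a)$ be the empirical
distribution of the reports of $R_m$ over those of these stages at which
$(\varphi^p_t(w^p))_{p\in I}=a$. Empirical distributions over empty sets are
chosen arbitrarily. The \emph{score} of $p\ne k$ at $w$ is
\[
\osc_p\bigl(K^w_{R_m\setminus\{p\}}\bigr).
\]
Player $p$ is \emph{heard} if his maximal score exceeds $3e$. In that case,
$\hat w^p_m$ is the $p$-component of a maximiser. Otherwise, $\hat w^p_m$ is
$\hat w^p_{m+1}$ with the entries for phase $m$ deleted.

The set $R_{m-1}$ consists of $R_m$ and the players just heard. The phase is
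\emph{stable} for $k$ if $R_{m-1}=R_m$. Fewer than $n$ phases are unstable.
We put $K_m=K^{\hat w_m}$. Player $k$ outputs the name and the guessed header
of the first player he hears, if there is one.

\paragraph{Accusation.}
Let $Y^j=X\cup\bigcup_{p\ne j}D^p$. An \emph{excuse} for $j$, in the eyes of
$k\neq j$, is a pair $(R,q^\delta_R)$ such that $\delta\in Y^j$, the author
of $\delta$ is not $k$, and $R\ni k$ is closed for~$\delta$. Phase~$m$
\emph{clears} $j$ at level $\ell$ if $\|K_m-K\|\le\theta_\ell$ for some
excuse $(R_m,K)$. Player~$k$ accuses $j$ at level $\ell$ if more than
$C_\ell$ phases fail to clear him at that level. We take
\[
C_0=n,\qquad C_{\ell+1}=2(C_\ell+n)+1,\qquad M>C_L/\eta.
\]

To choose the thresholds $\theta_\ell$, we use two facts. They hold uniformly
in $j$, $k$ and $R$, with distances between arrays taken in the maximum norm.
\begin{enumerate}[(C1)]
\item For every $\zeta>0$ there is $\theta>0$ such that, if $\delta\in D^j$
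and $\|q_R^\delta-K\|\le2\theta$ for an excuse $(R,K)$ for $j$, then $\delta$
is within $\zeta$ of $X\cap D^j$.
\item For every $\theta>0$ there is $\zeta>0$ with the following property.
Let $\delta$ have an author other than $k$ and lie within $\zeta$ of a
deviation in $Y^j$ with the same author. Let $k\in R$ and
$\osc_p(q^\delta_R)\le\zeta$ for all $p\notin R$. Then
$\|q^\delta_R-K\|\le\theta/2$ for some excuse $(R,K)$ for~$j$.
\end{enumerate}
Both follow from compactness, by taking a limit of counterexamples. For (C1),
the limit $\delta\in D^j$ has $(R,q^\delta_R)$ as an excuse. So it is
$\sim^k$-related to a member of $Y^j$, and lies in $X$ by
Lemma~\ref{lem:collapse}. For (C2), the limit lies in $Y^j$ and $R$ is closed
for it.

In this subsection, $O(\cdot)$ hides constants that depend only on $q$ and
$\eta$. Start with a number $\zeta_L>0$ that is sufficiently small in terms
of $q$ and $\eta$. For $\ell=L,\dots,0$, choose $\theta_\ell$ for
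$\zeta_\ell$ by (C1), and then $\zeta_{\ell-1}$ for $\theta_\ell$ by (C2).
Make both sequences nondecreasing in $\ell$. Finally, choose $e$ with
$5e\le\zeta_{-1}$ and $6ne\le\theta_0/2$. An accusation at one level is then
also an accusation at all lower levels.

\paragraph{Statistics.}
Fix the deviator $i$ and his strategy, and let $c_t$ be his action at
stage~$t$. Let $S'_m=\{t\in S_m:J_t\ne i\}$. For $x\in W^i_m$ and
$x'\in W^i_{m+1}$, each stage $t\in S'_m$ yields four values:
\begin{itemize}
\item a recommendation $\varphi^i_t(x)$;
\item the action $c_t$;
\item the signal $b^i_t$;
\item a report, namely the entry for $t$ in $x'$ minus $\kappa^i_t$.
\end{itemize}
Their empirical conditional frequencies over $S_m'$ define rules $\alpha$ and
$\rho$, and so a deviation $\delta_m(x,x')\in D^i$. Its action rule does not
depend on $x'$, and we denote it by $\alpha_{m,x}$. For
$P\subseteq I\setminus\{i\}$, let $\Ex_PK$ be the kernel $K$ with the
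coordinates $a^p$, $p\in P$, averaged out according to $\mu^p$.

\begin{lemma}\label{lem:stat}
There are sample sizes as in Theorem~\ref{thm:audit} such that, with
probability at least $1-\varepsilon$, the following hold for all $m$.
\begin{enumerate}[(S1)]
\item We have $|S'_m|\ge(1-\eta)N_m$. For every $x\in W_m^i$, the empirical
law of $\varphi^i_t(x)$ on $S'_m$ is within $e$ of $\mu^i$. So is its
empirical law given any value of $\varphi^i_t(y)$, for every $y\ne x$.
\item If the header of $x$ is not $h^i$, the laws
$\alpha_{m,x}(\cdot\mid a)$, for $a\in A^i$, are within $e$ of each other.
\item Let $k\ne i$ be a player whose guesses $\hat w^p_{m+1}$ are true for
all $p\in R_m\setminus\{i\}$. Then, for every $w\in W_m$,
\[
\bigl\|K^w-\Ex_{P(w)}\,q^{\delta}_{R_m}\bigr\|\le e,
\]
where $\delta=\delta_m(w^i,\hat w^i_{m+1})$ and
$P(w)=\{p\ne i:w^p\ne\bar w^p_m\}$.
\end{enumerate}
\end{lemma}

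\begin{proof}
Each approximation below has an arbitrarily small prescribed error, and
fails with probability exponentially small in $N_m$. Item (S1) follows from
Hoeffding's inequality. So does (S2): on $S'_m$, the entries of $\varphi^i_t$
with a wrong header are neither shown to $i$ nor used in the play, so they
are independent of his actions.

For (S3), condition on the set $S'_m$. For $t\in S'_m$, put
$U_t=(J_t,\varphi^{-i}_t,b^{-i}_t)$. Player~$i$ is told nothing further about
$J_t$, $\varphi^{-i}_t$ or $\kappa^{-i}_t$. The rest of the play depends on
$U_t$ only through $b^i_t$ and the ciphertexts $b^{-i}_t+\kappa^{-i}_t$.
These ciphertexts are uniform and independent of $(U_t,b^i_t)$.

We can therefore generate the audit in a different order. At each stage
$t\in S'_m$, draw only uniform ciphertexts and the signal $b^i_t$, with law
\[
\bar q(b\mid c_t)=\sum_{a^{-i}}\mu^{-i}(a^{-i})\,q_{\{i\}}(b\mid c_t,a^{-i}).
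\]
Run the audit to its end. Only then draw the variables $U_t$, independently,
from their conditional laws given $c_t$, $b^i_t$ and the true messages
$\bar w_m^{-i}$. The set $R_m$ and the guess $\hat w^i_{m+1}$ are computed
from later phases and from ciphertexts. So they are fixed before the $U_t$
are drawn.

Fix $w$ and the corresponding $\delta$. For each triple $(a^i,c,b)$, the
variables
\[
\mathbf 1_{\varphi^i_t(w^i)=a^i,\;c_t=c}\,
\bigl(\mathbf 1_{b^i_t=b}-\bar q(b\mid c)\bigr),\qquad t\in S'_m,
\]
are martingale differences. By Azuma's inequality and the first part of the
proof, the frequency on $S'_m$ of recommendation $a^i$, action $c$, signal
$b$ and report $b'$ is approximately
\begin{equation}\label{eq:freq}
\mu^i(a^i)\,\delta(c,b'\mid a^i,b)\,\bar q(b\mid c).
\end{equation}

Now draw the $U_t$. For $p\in P(w)$, the entry $\varphi^p_t(w^p)$ is
independent of the action played. For the other players $p\ne i$, it is that
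action. Put $\pi=\Pr(J_t=k\mid J_t\ne i)\ge\eta/n$. Given $c_t=c$ and
$b^i_t=b$, the probability that $J_t=k$, that
$\varphi_t^{-i}(w^{-i})=a^{-i}$, and that $b_t^{-i}=b^{-i}$ equals
\[
\pi\,\mu^{-i}(a^{-i})\,(\Ex_{P(w)}q)(b,b^{-i}\mid c,a^{-i})\,/\,\bar q(b\mid c).
\]
Multiply by~\eqref{eq:freq}, sum over $c$ and $b$, and apply Hoeffding's
inequality. The frequency of stages with judge $k$, recommendations
$\varphi_t(w)=a$, report $b'$ by $i$, and signals $b^{-i}$ is approximately
\[
\pi\,\mu(a)\,(\Ex_{P(w)}q^\delta)(b',b^{-i}\mid a).
\]
Under the hypothesis of (S3), the reports of $R_m\setminus\{i\}$ are their
true signals. Since $\pi\mu(a)$ is bounded away from zero, normalising gives
(S3).

We have used $O(|W_m|^2)$ approximations for phase $m$, and
$\log|W_m|=O(1+\log|H|+N_1+\dots+N_{m-1})$. A union bound allows us to choose
$N_1,\dots,N_M$ in turn, within the stated bound.
\end{proof}

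\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Assume (S1)--(S3). We call the players other than $i$ \emph{honest}.

\emph{Step 1: decoding is correct.} Fix an honest $k$. We show by downward
induction on $m$ that his guesses $\hat w^p_{m+1}$ are true for all honest
$p\in R_m$. This is clear for $m=M$. If it holds for $m$, then (S3) applies.
When $p$ is honest and $w^p$ is wrong, $\Ex_{P(w)}q^\delta_{R_m}$ does not
depend on $a^p$, so the score of $p$ at $w$ is at most $2e$. Hence an honest
player who is heard is guessed correctly. The other honest members of $R_m$
inherit a true guess. This completes the induction.

The marginal of $q^\delta$ on $R_m\setminus\{i\}$ depends only on the action
rule of $\delta$. So, by (S2), the score of $i$ is at most $3e$ whenever
$w^i$ has a wrong header. Thus every player who is heard has his header
guessed correctly.

Put $\delta^k_m=\delta_m(\hat w^i_m,\hat w^i_{m+1})$, using the guesses of
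$k$. A player $p\notin R_{m-1}$ lies outside $R_m$ and is not heard. Applying
(S3) to $w=(\hat w^i_m,\bar w_m^{-i})$ gives
\begin{equation}\label{eq:nearclosed}
\osc_p\bigl(q^{\delta^k_m}_{R_m}\bigr)\le5e\qquad\text{for all }p\notin R_{m-1}.
\end{equation}
All members of $P(\hat w_m)$ lie outside $R_{m-1}$. By~\eqref{eq:nearclosed},
averaging out one of them changes the kernel by at most $5e$. So (S3) also
gives
\begin{equation}\label{eq:picture}
\bigl\|K_m-q^{\delta^k_m}_{R_m}\bigr\|\le6ne\le\theta_0/2.
\end{equation}

\emph{Step 2: no false accusations.} Let $j\notin\{i,k\}$. Then
$\delta^k_m\in D^i\subseteq Y^j$. By~\eqref{eq:nearclosed}, (C2)
and~\eqref{eq:picture}, every stable phase clears $j$ at level $0$, and hence
at all levels. Fewer than $C_0$ phases are unstable, which proves~(a).

\emph{Step 3: a cleared deviator sends the same message to everybody.}
Suppose that phase~$m$ clears $i$ at level $\ell$ for $k$, and let $x$ be
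$k$'s guess $\hat w^i_m$. By~\eqref{eq:picture} and (C1),
\begin{equation}\label{eq:nearX}
\delta^k_m\text{ is within $\zeta_\ell$ of }X\cap D^i.
\end{equation}
All of $X$ is obedient. Hence $\alpha_{m,x}$ is within $O(\zeta_L)$ of the
identity, and $c_t=\varphi^i_t(x)$ on all but an $O(\zeta_L)$ fraction of
$S'_m$. We claim that every honest $k'$ hears somebody in this phase, and that
he guesses $x$ for $i$ if the phase is stable for him.

By Lemma~\ref{lem:closed}, there is $\lambda>0$, depending only on $q$, such
that each nonempty proper $Q\subset I$ has a player $p\notin Q$ with
$\osc_p(q_Q)\ge\lambda$. Use the sets and kernels computed by $k'$, and take
$Q=R_m\setminus\{i\}$ with such a player~$p$. For $w=(x,\bar w_m^{-i})$, item
(S3) gives $\|K^w_Q-q_Q\|=O(\zeta_L)$. As $Q\subseteq R_m\setminus\{p\}$ and
$\zeta_L$ is small, the score of $p$ at $w$ is at least $\lambda/2>3e$. So
$p$ is heard.

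If the phase is stable for $k'$, then $p\in R_m\setminus Q$, that is, $p=i$.
Now consider any $w$ with $w^i\ne x$. By (S1), all the laws
$\alpha_{m,w^i}(\cdot\mid a)$ are within $O(\zeta_L)$ of $\mu^i$. By (S3),
the score of $i$ at $w$ is $O(\zeta_L)$, which is less than $\lambda/2$.
Every maximiser therefore has $i$-component $x$, as claimed.

\emph{Step 4: evidence is transferable.} Suppose that $k$ does not accuse $i$
at level $\ell<L$, and let $k'$ be honest. Call a phase \emph{good} if it
clears $i$ at level $\ell$ for $k$ and is stable for $k'$. At most $C_\ell+n$
phases are not good.

If phases $m$ and $m+1$ are both good, then $k$ and $k'$ make the same
guesses for $i$ in both, by Step~3. Hence $\delta^{k'}_m=\delta^k_m$, and
this deviation satisfies~\eqref{eq:nearX}. By~\eqref{eq:nearclosed}, (C2)
and~\eqref{eq:picture}, applied to $k'$, phase $m$ clears $i$ at level
$\ell+1$ for $k'$. This covers all but $2(C_\ell+n)+1=C_{\ell+1}$ phases,
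which proves~(b).

\emph{Step 5: no accusation means near obedience.} If $k$ does not accuse
$i$ at level~$L$, all but $C_L<\eta M$ phases clear $i$ at that level. By
Step~3, player $k$ hears somebody, and by Step~1 his output is correct. In a
cleared phase, $i$ can depart from $a^i_*$ at a stage of $S_m$ only if
$J_t=i$, or $\varphi^i_t(x)\ne a_*^i$, or $c_t\ne\varphi^i_t(x)$. By (S1) and
Step~3, such stages make up a fraction at most
$\eta+(\eta+e)+O(\zeta_L)\le3\eta$. Averaging over all phases gives~(c).
\end{proof}

\subsection{From audits to equilibria}

Two difficulties remain. The samples must be hidden until a phase is over,
although all keys are handed out at the start. And the honest players must
begin to punish without mistaking each other for deviators. Headers solve the
first problem, and levels solve the second.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $g$, $u\in F(g)$ and $\varepsilon\in(0,1)$. Choose $L\ge1/\varepsilon$
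and profiles $a_1,\dots,a_L$ with
\begin{equation}\label{eq:prefix}
\Bigl\|\sum_{d'\le d}g(a_{d'})-d\,u\Bigr\|_\infty\le\varepsilon L
\qquad\text{for all }d\le L.
\end{equation}
A long enough prefix of any sequence whose average payoffs converge to $u$
will do. We use Theorem~\ref{thm:audit} with this $L$, with
$\eta=\varepsilon$, and with failure probability $\varepsilon/(L(M+1))$.

\emph{The strategies.} The play has $L$ blocks. Block $d$ contains a
\emph{main audit} with target $a_d$ and $|H|=1$. All its phases have the same
length~$T$, a large common multiple of its sample sizes.

Each of these phases is followed by a \emph{lottery}. This is a separate
audit, with independent keys, whose samples are its entire phases. For each
lottery, independent uniform shares $z^1,\dots,z^n\in\mathbb Z_T$ are drawn
before the play. The header of $p$ is the list of all shares except $z^p$. A
player who learns the header of another player can compute $z=\sum_pz^p$. He
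divides the preceding main phase $m$ into $T/N_m$ segments of equal length,
and takes the segment numbered $z$ modulo $T/N_m$ as the sample. A player who
obtains no header takes the first segment.

The lotteries have $|H|=T^{n-1}$. With all other parameters fixed, they take
$O(\log T)$ stages in total. We choose $T$ so large that they fill at most an
$\varepsilon$ fraction of the play. Audits are ordered by completion, with
the main audit of a block coming after all its lotteries.

For each player $j$ and each stage, the keys also contain an independent
draw from a minmax distribution against $j$. Each $p\ne j$ is told only his
own component. To \emph{punish} $j$ is to play these components until the
end. The trigger is as follows:
\begin{quote}
At the end of block $d$, a player who is not yet punishing looks for the
first audit so far in which he accuses somebody at level $L-d$. If there is
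one, he punishes a player so accused.
\end{quote}

\emph{Punishment is unanimous.} Fix a player $i$ and a strategy for him. In
the \emph{ideal run}, the honest players are told the correct samples and
never punish. Couple it with the real run, so that the two agree until an
honest player uses a wrong sample or starts punishing.
Theorem~\ref{thm:audit} applies to each audit of the ideal run. Indeed, given
all shares, the other audits only provide $i$ with independent private
randomness. So the event $G$ that (a)--(c) hold in all $L(M+1)$ audits has
probability at least $1-\varepsilon$.

Let $\sigma$ be the first block at whose end an honest player meets the
trigger condition in the ideal run, and $\sigma=L$ if there is none. We claim
that, on $G$, the runs agree in all blocks before $\sigma$, and all honest
players punish $i$ in all blocks after $\sigma+1$.

Suppose first that an honest player obtains a wrong sample from a lottery of
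a block $d\le\sigma$, and consider the first such lottery. By (c), he accuses
$i$ there at level~$L$. By (b), all honest players accuse $i$ there at level
$L-1\ge L-d$. So $d=\sigma$. At the end of this block, each of them acts on
this audit or on an earlier one. These audits agree with the ideal run, so by
(a) he punishes~$i$.

Otherwise, the runs agree through block $\sigma$. By (a), the honest players
who start punishing at its end punish $i$. If $\sigma<L$, one of them accuses
$i$ at level $L-\sigma$ in some audit. By (b), all honest players accuse $i$
in that audit at level $L-\sigma-1$. At the end of the next block, those not
yet punishing act on this audit or on an earlier one. Again they punish~$i$.
This proves the claim.

\emph{Deviations do not pay.} Let $f_d$ be the fraction of the main stages of
block $d$ at which $i$ departs from $a^i_d$ in the ideal run. Let $\hat f_d$
be the corresponding fraction within the samples, averaged over the phases.
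The share $z^i$ of a lottery is hidden from $i$ and affects nothing before
that lottery. So each sample is a uniform segment, independent of the play up
to the end of its phase and of the earlier blocks. As those blocks determine
whether $d\le\sigma$, we have
$\Ex[\mathbf 1_{d\le\sigma}f_d]=\Ex[\mathbf 1_{d\le\sigma}\hat f_d]$. On $G$,
item (c) gives $\hat f_d\le4\varepsilon$ for $d<\sigma$. Therefore
\[
\Ex\sum_{d<\sigma}f_d\le\Ex\sum_{d\le\sigma}\hat f_d\le5\varepsilon L+1.
\]

At any main stage $t$ of the ideal run, the probability that some honest
player departs from the target is at most $n\varepsilon$. Indeed, $J_t=i$
with probability $\varepsilon/n$, and otherwise each honest action has law
$\mu^p$.

The minmax draw against $i$ at any stage is independent of the ideal run and
of his real action at that stage. So, even conditionally on $\sigma$, his
expected payoff against this draw is at most $v^i\le u^i$.

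Count each block by the average payoff over its main stages. Bound blocks
$\sigma$ and $\sigma+1$ by one each, and the total outside $G$ by $L$. With
the claim and~\eqref{eq:prefix}, the expected total of player $i$ is at most
\[
(Lu^i+\varepsilon L)+(5\varepsilon L+1)+n\varepsilon L+2+\varepsilon L
\;\le\;L\bigl(u^i+(n+10)\varepsilon\bigr).
\]
Including the lotteries, his average payoff is at most
$u^i+(n+11)\varepsilon$.

\emph{Compliance yields $u$.} Consider the run in which all players are told
the samples, follow the audits, and never punish. Theorem~\ref{thm:audit}
applies to it with any player in the role of~$i$. With probability at least
$1-n\varepsilon$, its conclusions hold for all these choices in all audits.
For each $k$, there are at least two choices $i\ne k$, so by (a) he accuses
nobody. By (c), all lotteries succeed. Hence the real run under the
prescribed strategies agrees with this run. By~\eqref{eq:prefix}, the
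expected average payoffs are within $(2n+2)\varepsilon$ of $u$.

Since $\varepsilon$ was arbitrary, Lemma~\ref{lem:finite} gives $u\in E(g)$.
\end{proof}

\section{Conclusion}

For undiscounted correlated equilibrium, common knowledge of the deviator is
exactly what the folk theorem requires, provided that knowledge is measured
in the one-round model. The strategies themselves never need a simultaneous
switch to punishment. They only need the honest players to switch within one
block of each other, and transferable evidence ensures this.

The result has limits. Our condition is necessary for the folk theorem in
Nash equilibrium, but the sufficiency proof uses the initial keys, and we do
not characterise the case without them. We make no claim about sequential
rationality, or about exact equilibria under discounting. Nor do we describe
the equilibrium payoffs of a particular game when the condition fails. A
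natural next step is to carry the audits over to games with observable
states, as in~\cite{BR17}, where the deviator may also steer the play away
from the states in which the others can hear each other.

\begin{thebibliography}{99}

\bibitem{BR17}
Dietmar Berwanger and R.~Ramanujam, \emph{Deviator detection under imperfect
monitoring}, arXiv:1712.09686, 2017.

\bibitem{BBT60}
David Blackwell, Leo Breiman, and A.~J. Thomasian, \emph{The capacities of
certain channel classes under random coding}, Annals of Mathematical
Statistics \textbf{31} (1960), 558--567.

\bibitem{Bouyer18}
Patricia Bouyer, \emph{Games on graphs with a public signal monitoring},
Proc. FoSSaCS 2018; arXiv:1710.07163.

\bibitem{BT19}
Patricia Bouyer and Nathan Thomasset, \emph{Nash equilibria in games over
graphs equipped with a communication mechanism}, Proc. MFCS 2019;
arXiv:1906.07753.

\bibitem{FHMV95}
Ronald Fagin, Joseph~Y. Halpern, Yoram Moses, and Moshe~Y. Vardi,
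\emph{Reasoning about knowledge}, MIT Press, 1995.

\bibitem{HL95}
John Hillas and Min Liu, \emph{Repeated games with partial monitoring: the
stochastic signaling case}, working paper, 1995.

\bibitem{Lehrer92}
Ehud Lehrer, \emph{Correlated equilibria in two-player repeated games with
nonobservable actions}, Mathematics of Operations Research \textbf{17}
(1992), 175--199.

\bibitem{Liu17}
Heng Liu, \emph{Correlation and unmediated cheap talk in repeated games with
imperfect monitoring}, International Journal of Game Theory \textbf{46}
(2017), 1037--1069.

\bibitem{PW96}
Birgit Pfitzmann and Michael Waidner, \emph{Information-theoretic
pseudosignatures and Byzantine agreement for $t\ge n/3$}, IBM Research Report
RZ~2882, 1996.

\bibitem{RT98}
J\'er\^ome Renault and Tristan Tomala, \emph{Repeated proximity games},
International Journal of Game Theory \textbf{27} (1998), 539--559.

\bibitem{RT04}
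J\'er\^ome Renault and Tristan Tomala, \emph{Communication equilibrium
payoffs in repeated games with imperfect monitoring}, Games and Economic
Behavior \textbf{49} (2004), 313--344.

\bibitem{Sugaya22}
Takuo Sugaya, \emph{Folk theorem in repeated games with private monitoring},
Review of Economic Studies \textbf{89} (2022), 2201--2256.

\bibitem{Tomala98}
Tristan Tomala, \emph{Pure equilibria of repeated games with public
observation}, International Journal of Game Theory \textbf{27} (1998),
93--109.

\bibitem{Tomala11}
Tristan Tomala, \emph{Fault reporting in partially known networks and folk
theorems}, Operations Research \textbf{59} (2011), 754--763.

\end{thebibliography}

\end{document}
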